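# The Price of Idling: Minimax Speedup of Parallel Edge and Server Computation in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel federated learning runs an expensive server aggregation while the edge devices train. This shortens a round but makes models stale, so its effect on the time to a given accuracy is unclear. We compare the best algorithm that may overlap edge and server computation with the best *serial* algorithm, which may not. We assume a strongly convex objective in unrestricted dimension, smooth convex local losses, exact oracles, known fixed latencies, and aggregation by a proximal step.

For every latency profile and all sufficiently ill-conditioned problems, we determine three minimax training times up to absolute constants. They are governed by one explicit vector: by its $\ell_2$ norm for parallel algorithms, its $\ell_1$ norm for randomized serial linear-span algorithms, and its $\ell_{2/3}$ quasi-norm for deterministic serial algorithms. For $N$ equally smooth devices, the largest speedup over these two serial classes is therefore $\Theta(\sqrt{\log N})$ and $\Theta(\log N)$, respectively.

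For deterministic algorithms and equal device latencies, the speedup is small. It is exactly $1$ if devices solve proximal subproblems. If they compute gradients, then in the ill-conditioned limit it is at most $\sqrt{7/3}$. It equals $3/2$ when the server has the same latency as the devices, where round lengths alone suggest $2$.

## 1. Introduction

Federated learning (FL) trains one model on data held by many devices. In FedAvg (McMahan et al., 2017), a round has three steps: 1) the server sends out a model; 2) the devices train and upload; 3) the server aggregates. Two kinds of waiting slow this workflow down.

– **Waiting for Devices.** A round lasts as long as its slowest participant. With heterogeneous data, slow devices cannot be left out of every round.

– **Waiting for the Server.** Aggregation can itself be an optimization problem, such as fine-tuning the average by distillation (Lin et al., 2020). The devices idle while it is solved.

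Zhang et al. (2023) attribute both to the serial workflow and propose parallel federated learning (PFL), which overlaps the two computations. With device latency $\tau$ and server latency $\sigma$, a round then takes $\max(\tau,\sigma)$ instead of $\tau+\sigma$. This does not settle which workflow trains faster. A stale round may make less progress, and a serial method is free to use acceleration, extra device steps and partial participation. A fair comparison needs upper and lower bounds for both workflows.

Existing theory does not provide them. Woodworth et al. (2018) study prescribed dependency graphs. The optimal time complexities of Tyurin & Richtárik (2023) and Tyurin (2026) treat aggregation as instantaneous, and with heterogeneous data their noise-free term is set by the slowest device. Begunov & Tyurin (2026) show that a particular synchronous SGD method is within a logarithmic factor of optimal, for identical data distributions and negligible aggregation time. Exact linear rates are known when only gradient calls are counted (Van Scoy et al., 2018; Drori & Taylor, 2022; Upadhyaya et al., 2026). Miller et al. (2026) design splitting methods under delays numerically. The closest lower-bound argument is that of Woodworth & Srebro (2016), who separate deterministic from randomized methods for finite sums. They charge every component call equally, whereas a round that waits for a slow device can use all faster devices for free.

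In this paper, we optimize over all algorithms within each workflow, including those that choose their schedule from the answers received. In the strongly convex, noise-free model of Section 2, we obtain the following.

– **The Cost of the Serial Workflow.** For every latency profile, the ill-conditioned minimax time is an $\ell_2$ norm with overlap and an $\ell_{2/3}$ quasi-norm for deterministic algorithms without it. Randomized linear-span algorithms improve the latter to an $\ell_1$ norm and no further (Theorem 5). The main step is a lower bound that handles all latency scales at once.

– **The Largest Possible Speedup.** With equally smooth devices, overlap gains up to a factor $\Theta(\log N)$ over deterministic serial algorithms (Corollary 6). Large gains require stragglers on many different time scales.

– **Sharp Constants for Equal Latencies.** Among deterministic algorithms, overlap gains nothing for proximal devices. For gradient devices with $\sigma=\tau$, the gain tends to $3/2$ as the condition number grows. When $\sigma\ge3\tau$, a server that runs its jobs back to back is strictly slower, in the same limit, than a serial method (Theorem 7).

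## 2. Methodology

We consider $N$ edge devices and a server that minimize

$$F(x)=\frac\mu2\|x\|^2+\sum_{i=1}^N f_i(x)+h(x),\qquad x\in H=\ell^2. \tag{1}$$

Here $f_i$ is the weighted loss of device $i$, and $h$ is the server's loss or constraint. No similarity between these functions is assumed. The minimizer is $x^\star$.

### 2.1. Serial and Parallel Workflows

A *job* sends a point $z$ and a step $\eta$ to one machine.

- Device $i$ returns the vector $g$ with $g=\nabla f_i(z-\eta g)$. *Gradient devices* accept only $\eta=0$. *Proximal devices* accept every $\eta\ge0$, which models regularized local training run to completion.
- The server, machine $0$, returns the vector $g\in\partial h(z-\eta g)$ for $\eta>0$. Equivalently, it fine-tunes $z$ by minimizing $h(x)+\|x-z\|^2/(2\eta)$.

A job launched on machine $i$ at integer time $t$ returns at $t+\tau_i$. The latency $\tau_i\ge1$ is an integer and includes communication. We write $\sigma=\tau_0$. All other computation, including averaging, is free.

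#### 2.1.1. Serial Algorithms

An algorithm is *serial* if no device job ever runs at the same time as a server job. Its device jobs thus fall into *phases*, separated by server jobs. It may choose the participants and the length of each phase adaptively.

#### 2.1.2. Parallel Algorithms

A *parallel* algorithm has no such restriction. Algorithm 1 gives ours. It estimates the vector $y^\star=(x^\star,\nabla f_1(x^\star),\dots,\nabla f_N(x^\star))$. Let $L_i$ be the smoothness constant of $f_i$. For $y=(x,g_1,\dots,g_N)$, put

$$g_0=-\mu x-\sum_{i\ge1}g_i,\qquad p_0=x,\qquad p_i=x-g_i/L_i .$$

Job $j$ on machine $i$ has a weight $\alpha_j>0$ and a parameter $D_j>0$, with $d_j:=L_iD_j\ge1$ on devices. Define $A_jy=p_i+D_jg_i$ and $B_jy=p_i-D_jg_i$.

> **Algorithm 1** Federated Learning with Pending-Job Correction
>
> **Input:** a schedule, parameters $(\alpha_j,D_j)$, and $M>0$.
>
> **Initialization:** query each $\nabla f_i(0)$. Set $y^0=(0,\nabla f_1(0),\dots,\nabla f_N(0))$ and $q(y)=M\|y-y^0\|^2$. Throughout, $\hat y$ is the minimizer of $q$.
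>
> **for** each time step **do**
>
> – **Return.** For each job $j$ that returns, with answer $\gamma_j$, add $\frac{\alpha_j}{4D_j}\|B_jy-a_j+2D_j\gamma_j\|^2$ to $q$.
>
> – **Output.** Report the $x$-component of $\hat y$.
>
> – **Launch.** For each new job $j$, set $a_j=A_j\hat y$ and subtract $\frac{\alpha_j}{4D_j}\|A_jy-a_j\|^2$ from $q$. Send:
> - $(a_j,D_j)$ to the server;
> - $(a_j,D_j-1/L_i)$ to a proximal device;
> - the point $a_j/d_j+(1-1/d_j)(z'-\gamma'/L_i)$ to a gradient device. Here $z',\gamma'$ are the point and answer of the *predecessor* $j'$, the most recently returned job of that device.

The quadratic part $Q$ of $q$ is given by an $(N+1)\times(N+1)$ scalar matrix that does not depend on the answers. Maintaining a quadratic that localizes the solution comes from geometric descent (Bubeck et al., 2015). Negative terms in recursive least squares come from $H^\infty$ estimation (Hassibi et al., 1999). The positivity test used below is akin to the Pick conditions of Ozaslan et al. (2025).

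#### 2.1.3. Comparison of the Two Workflows

Both workflows may launch any finite number of jobs per time step, and our lower bounds allow this. We call an algorithm *single-job* if each machine runs at most one job at a time. We call it a *span algorithm* if every query point and output lies in the linear span of the answers received so far.

### 2.2. Convergence Analysis

We make the following assumptions.

- **Convexity:** $\mu>0$, each $f_i$ is convex, and $h$ is proper, closed and convex.
- **Smoothness:** $f_i$ is $L_i$-smooth with $L_i>0$. We write $L=\sum_iL_i$.
- **Known parameters:** $\|x^\star\|\le1$, and the algorithm knows $\mu$, the $L_i$ and the latencies.

**Definition 1 (Training Time)** *Let $e(T)$ be the supremum, over instances, of the median distance from $x^\star$ to an algorithm's output at time $T$. The algorithm's rate is $\liminf_{T\to\infty}-T^{-1}\log e(T)$. The training time $\mathcal T$ of a class is the reciprocal of the supremum of its rates. We write $\mathcal T_{\rm par}$ and $\mathcal T_{\rm ser}$ for deterministic parallel and serial algorithms, and $\mathcal T_{\rm rand}$ for randomized serial span algorithms.*

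Thus $\mathcal T$ is the best coefficient of $\log(1/\varepsilon)$ in the wall-clock time to accuracy $\varepsilon$.

**Definition 2 (Latency Profile)** *Device $i$ has level $j\ge0$ if $2^{j+1}\le\tau_i+\sigma<2^{j+2}$. Let $\Lambda_j$ be the sum of $L_i$ over level $j$. The latency profile is the vector $\zeta_j=2^j\sqrt{\Lambda_j}$, and $\|\zeta\|_p=(\sum_j\zeta_j^p)^{1/p}$.*

– **Analysis for Parallel Algorithms.** Call the parameters of Algorithm 1 *admissible* if $Q$ stays positive definite and, on gradient devices, two further conditions hold. The initialization job is the predecessor of finitely many jobs. Every other job $j'$ is the predecessor of at most one job $j$, and then

$$\alpha_j(d_j-1)\le\alpha_{j'}d_{j'}. \tag{2}$$

**Proposition 3 (Distance Bound)** *With admissible parameters, $Q(\hat y-y^\star)\le C$ at all times, where $C$ depends neither on the time nor on the instance.*

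For $a,b>0$, put $\chi=\tanh(a/2)$ and

$$\Phi(a,b)=\frac{\chi\cosh^2(b/2)}{d-\chi}+\frac{\sinh^2(b/2)}{1-d\chi},\qquad
d=\begin{cases}\coth\frac{a+b}2&\text{proximal devices,}\\[2pt] \min\{\coth\frac{a+b}2,\ \frac1{1-e^{-2a}}\}&\text{gradient devices.}\end{cases} \tag{3}$$

In both cases $1<d<1/\chi$. For proximal devices, (3) simplifies to $\sinh^2\frac{a+b}2$.

**Theorem 4** *For every $\mu>0$, we have $\mathcal T_{\rm par}=1/\lambda$, where $\lambda$ is the unique positive root of*

$$\sum_{i=1}^NL_i\,\Phi(\lambda\tau_i,\lambda\sigma)=\mu. \tag{4}$$

*No randomized span algorithm has a larger rate. A single-job algorithm attains rate $\lambda/2$, and it attains $\lambda$ if all $N+1$ latencies are equal.*

Expanding (3) at the origin gives $\sqrt\mu\,\mathcal T_{\rm par}\to(\sum_iL_i\varphi(\tau_i,\sigma)^2)^{1/2}$ as $\mu\to0$, where

$$\varphi(\tau,\sigma)=\begin{cases}\sqrt{\tau^2+\sigma^2/3}&\text{gradient devices with }\sigma\le3\tau,\\ (\tau+\sigma)/2&\text{otherwise.}\end{cases} \tag{5}$$

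– **Analysis for Serial Algorithms.** Our main result compares the workflows for every latency profile. The symbol $\asymp$ means equality up to absolute constant factors.

**Theorem 5** *Fix the latencies and smoothness constants. For either type of device and all sufficiently small $\mu$,*

$$\mathcal T_{\rm par}\asymp\frac{\|\zeta\|_2}{\sqrt\mu},\qquad
\mathcal T_{\rm rand}\asymp\frac{\|\zeta\|_1}{\sqrt\mu},\qquad
\mathcal T_{\rm ser}\asymp\frac{\|\zeta\|_{2/3}}{\sqrt\mu}. \tag{6}$$

*All three upper bounds are attained by single-job span algorithms on gradient devices.*

The proofs are in Appendix A. The two serial lower bounds use only quadratic losses and a server that minimizes a linear function over a subspace, plus the proximal term.

## 3. Speedup Evaluation

The results of this section are theorems about worst-case training time. We report no experiments.

### 3.1. Impact of Stragglers

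**Corollary 6** *Let $N\ge2$ and $L_1=\dots=L_N$. With suprema over all latencies,*

$$\sup\,\limsup_{\mu\to0}\frac{\mathcal T_{\rm ser}}{\mathcal T_{\rm par}}\asymp\log N,\qquad
\sup\,\limsup_{\mu\to0}\frac{\mathcal T_{\rm rand}}{\mathcal T_{\rm par}}\asymp\sqrt{\log N}.$$

*If the suprema also range over the $L_i$, the orders are $N$ and $\sqrt N$.*

With equal smoothness, these orders are reached when a fraction of about $4^{-j}$ of the devices has latency about $2^j$. One group of equally slow stragglers among otherwise identical devices gives only a constant speedup, however slow it is.

### 3.2. Impact of the Aggregation Time

**Theorem 7** *Suppose that all devices have latency $\tau$.*

*(a) For proximal devices, $\mathcal T_{\rm ser}=\mathcal T_{\rm par}$ for all $\mu$ and $\sigma$.*

*(b) For gradient devices,*

$$\limsup_{\mu\to0}\frac{\mathcal T_{\rm ser}}{\mathcal T_{\rm par}}\le\frac{2\tau+\sigma}{\sqrt3\,\varphi(\tau,\sigma)}\le\sqrt{\frac73}. \tag{7}$$

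*If $2/5\le\sigma/\tau\le1$, the ratio converges to the middle expression. For $\sigma=\tau$ the limit is $3/2$, and this remains true when both classes are restricted to single-job algorithms.*

*(c) For either type of device, consider deterministic algorithms whose server jobs start only at times $t_0,t_0+\sigma,t_0+2\sigma,\dots$, for a fixed $t_0$. Their training time is at least $\sigma\sqrt{L/\mu}$.*

The proof is in Appendix B. Part (c) describes a single-job server that never idles. For small $\mu$, it loses to a serial method when $\sigma>\tau$ with proximal devices, and when $\sigma>(1+\sqrt3)\tau$ with gradient devices. Its next job always starts before any device can respond to its previous answer.

## 4. Conclusion

We determined, up to absolute constants, how much overlap reduces the minimax time of ill-conditioned strongly convex FL. Large gains come from stragglers spread over many time scales. With equal device latencies, the limiting gain among deterministic algorithms is below $1.53$.

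The analysis does not cover gradient noise, nonconvex losses, unknown latencies, or randomized algorithms outside the span class. The constant in the $\ell_{2/3}$ lower bound is very small and has not been optimized. For unequal latencies, our algorithm for the exact rate (4) runs several jobs at once on a machine.

## A. Convergence analysis of the two workflows

### A.1. Proof of Proposition 3

A launch subtracts a square that vanishes at $\hat y$. Since $Q$ stays positive definite, this changes neither $\hat y$ nor $\min q$. A return adds a nonnegative term. Hence $\min q\ge0$, and so $Q(\hat y-y^\star)\le q(y^\star)$.

Put $w_j=a_j-D_j\gamma_j$, and let $g_i^\star,p_i^\star$ denote the values at $y^\star$. Dropping the negative terms of pending jobs gives

$$q(y^\star)\le M\|y^\star-y^0\|^2-\sum_{j\text{ returned}}\alpha_j\langle\gamma_j-g_i^\star,\,w_j-p_i^\star\rangle, \tag{8}$$

where $i$ is the machine of job $j$. The first term is at most $M(1+\sum_iL_i^2)$. On the server, $\gamma_j\in\partial h(w_j)$ and $g_0^\star\in\partial h(x^\star)$, so the inner product is nonnegative.

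On device $i$, write $z^+=z-\nabla f_i(z)/L_i$ and

$$\Delta(z)=f_i(z)-f_i(x^\star)-\langle g_i^\star,z-x^\star\rangle-\tfrac1{2L_i}\|\nabla f_i(z)-g_i^\star\|^2 .$$

The standard inequality

$$f_i(z')\ge f_i(z)+\langle\nabla f_i(z),z'-z\rangle+\tfrac1{2L_i}\|\nabla f_i(z')-\nabla f_i(z)\|^2 \tag{9}$$

rearranges to $\Delta(z')\ge\Delta(z)+\langle\nabla f_i(z)-g_i^\star,z'^+-z^+\rangle$. Taking either point to be $x^\star$ gives $0\le\Delta(z)\le\langle\nabla f_i(z)-g_i^\star,z^+-p_i^\star\rangle$.

On a proximal device, $\gamma_j=\nabla f_i(z)$ and $w_j=z^+$ for $z=a_j-(D_j-1/L_i)\gamma_j$. The inner product in (8) is again nonnegative.

On a gradient device queried at $z$, we have $w_j=z^++(d_j-1)(z^+-z'^+)$. The inner product is therefore at least $d_j\Delta(z)-(d_j-1)\Delta(z')$. By (2), all negative terms are cancelled in the sum, except a fixed multiple of $\Delta(0)\le L_i/2$. ∎

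### A.2. Tools for the lower bounds

The first tool is the resisting oracle of Nemirovski & Yudin (1983).

**Lemma 8** *Fix $T$. Suppose that an instance on a separable Hilbert space $H_0$ is built during the run, with $\|x^\star\|\le B$ for a number $B$ fixed in advance. Let $V_0\subset V_1\subset\cdots$ be closed subspaces, with $V_t$ determined by the launches before time $t$. Suppose that the answer to each job launched at time $t$ at a point of $V_t$ lies in $V_{t+\tau_i}$ and is determined by its return time. Then a deterministic algorithm has $e(T)\ge\operatorname{dist}(x^\star,V_T)/B$. If the instance and the subspaces are fixed in advance, this also holds for randomized span algorithms.*

**Proof:** Replacing $F$ by $F(B\,\cdot)/B^2$, assume $B=1$. A span algorithm stays in $V_t$ by induction.

For a deterministic algorithm, build an isometry $U:H_0\to H$ in stages. At time $t$, define it on the new part of $V_t$, with range orthogonal to all earlier queries and leaving infinite codimension. At the end, map $V_T^\perp$ orthogonally to all queries and to the output. Use the functions $f_i\circ U^*$ and $h\circ U^*$.

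A query $z$ at time $t$ then has $U^*z\in V_t$, and its answer is $U$ applied to the answer at $U^*z$. The run is therefore consistent with the final instance, and $U^*$ maps the output into $V_T$. ∎

**Lemma 9** *Let $\Pi_k$ be the orthogonal projections onto increasing closed subspaces $W_k$, and suppose $\langle g,p-\Pi_kp\rangle\ge0$ for all $k$. Let $\mathcal C$ be the closed convex hull of $p$ and all $\Pi_kp$. Then $g$ is a subgradient of the indicator of $\mathcal C$ at $p$, and the gradient of $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ at $p+g$. For both functions and every step, answers at points of $W_k$ lie in $W_k$ and depend only on the $\Pi_lp$ with $l\le k$.*

**Proof:** The hypothesis says that $g$ is normal to $\mathcal C$ at $p$. This gives the first claims.

The set $\Pi_k\mathcal C=\operatorname{conv}\{\Pi_lp:l\le k\}$ lies in $\mathcal C$, and $\Pi_k$ does not increase distances to $z\in W_k$. So $z$ has the same projection onto $\mathcal C$ as onto $\Pi_k\mathcal C$. Each answer is $z$ minus this projection, times a scalar that depends only on the step. ∎

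The next construction follows the interpolating functions of Drori & Taylor (2022).

**Lemma 10** *Let $H_0=\bigoplus_{k\ge1}H_k$, and let $u_k,v_k,p_k\in H_k$ be square-summable, with*

$$\langle u_k,v_k\rangle\ge0,\qquad\langle v_k,p_k-u_k\rangle=\langle u_{k+1},p_{k+1}\rangle .$$

*Put $p=\sum p_k$ and $g=\sum(v_k-u_k)$. There is a convex $1$-smooth $f$ with $\nabla f(p+g)=g$. On $H_1\oplus\dots\oplus H_{k-1}$, its gradient lies in $H_1\oplus\dots\oplus H_k$ and depends only on $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$.*

**Proof:** Let $s_k=\sum_{l<k}(v_l-u_l)-u_k$ and $\psi_k=\sum_{l<k}\langle u_l,v_l\rangle$. For a finitely supported probability vector $\pi$, let $s_\pi,\psi_\pi$ be their averages. Define

$$f(x)=\sup_\pi\{\langle s_\pi,x\rangle-\psi_\pi-\tfrac12\|s_\pi\|^2\}.$$

This is the conjugate of a $1$-strongly convex function, so it is convex and $1$-smooth.

Since $s_{k+1}-s_k=v_k-u_{k+1}$, the quantity $\langle s_k,p\rangle-\psi_k$ does not depend on $k$. At $x=p+g$, the objective is thus a constant minus $\frac12\|s_\pi-g\|^2$. As $s_k\to g$, we get $\nabla f(p+g)=g$.

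Now let $x$ lie in the first $k-1$ blocks. Move the mass $\beta$ of the indices above $k$ to $k$. This preserves $\langle s_\pi,x\rangle$ and the first $k-1$ blocks of $s_\pi$, and it sets the blocks after $k$ to zero. Block $k$ changes from $-\beta'u_k+\beta v_k$ to $-\beta'u_k$, with $0\le\beta'\le1$.

So $\frac12\|s_\pi\|^2$ grows by at most $\beta\langle u_k,v_k\rangle$, while $\psi_\pi$ falls by at least that amount. The supremum is therefore attained on $\{1,\dots,k\}$, and the maximizing $s_\pi$ is the gradient. ∎

### A.3. Proof of Theorem 4

The left side of (4) is continuous, tends to $0$ as $\lambda\to0$, and is at least $L\sinh^2(\lambda\sigma/2)$. So a root exists. We show that any root equals $1/\mathcal T_{\rm par}$, which also gives uniqueness.

Put $b=\lambda\sigma$ and $r_i=e^{-\lambda\tau_i}$. Let $\chi_i,d_i$ be as in (3) with $a=\lambda\tau_i$. Define $c_i,R_i$ by

$$c_i-R_i=-\frac{\chi_i}{d_i-\chi_i},\qquad c_i+R_i=\frac1{1-d_i\chi_i}.$$

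Then $\Phi(\lambda\tau_i,b)=R_i\cosh b-c_i$. With $R_0=\sum_{i\ge1}L_iR_i$, equation (4) reads

$$c_0:=R_0\cosh b=\mu+\sum_{i\ge1}L_ic_i. \tag{10}$$

**Upper bound.** Use $D_i=d_i/L_i$ on device $i$ and $D_0=1/(R_0\sinh b)$ on the server. Let $A_i,B_i$ be the corresponding maps. Expanding squares gives

$$\begin{aligned}
r_i^2\|B_iy\|^2-\|A_iy\|^2&=(1+r_i)^2(d_i-\chi_i)(1-d_i\chi_i)\big(\|g_i/L_i-c_ix\|^2-R_i^2\|x\|^2\big),\\
r_0^2\|B_0y\|^2-\|A_0y\|^2&=(1-r_0^2)D_0^2\big(R_0^2\|x\|^2-\|g_0+c_0x\|^2\big).
\end{aligned} \tag{11}$$

By (10), $g_0+c_0x=-\sum_{i\ge1}L_i(g_i/L_i-c_ix)$. By Cauchy–Schwarz, the large brackets in (11), weighted by $L_i/R_i$ and $1/R_0$, have a nonnegative sum. Hence there are $k_i>0$ with

$$S(y):=\sum_{i=0}^Nk_i\big(r_i^2\|B_iy\|^2-\|A_iy\|^2\big)\ge0 .$$

Start the clock after initialization. At every time $s$, launch one job on each machine, with $\alpha/(4D_i)=k_i(1-e^{-2\lambda})e^{2\lambda s}$. Condition (2) holds on gradient devices because $1-1/d_i\le r_i^2$.

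The coefficients $\alpha/(4D_i)$ on machine $i$ satisfy

$$\sum_{\text{launched by }t}\le k_ie^{2\lambda t},\qquad\sum_{\text{returned by }t}\ge k_i(r_i^2e^{2\lambda t}-1). \tag{12}$$

Choose $M$ so that $M\|y\|^2>\sum_ik_i\|B_iy\|^2$ for $y\ne0$. After the launches at time $t$, we then have $Q(y)>e^{2\lambda t}S(y)\ge0$. So the parameters are admissible. Just before these launches,

$$Q(y)\ge e^{2\lambda t}\Big(S(y)+(1-e^{-2\lambda})\sum_ik_i\|A_iy\|^2\Big).$$

The bracket is positive definite: if it vanishes, then all $A_iy=0$, hence all $B_iy=0$, hence $y=0$. Proposition 3 gives $e(t)=O(e^{-\lambda t})$.

For a single-job algorithm, compute all parameters for the doubled latencies $2\tau_i$. The root is then $\lambda'=\lambda/2$. Launch on machine $i$ only at multiples $s$ of $\tau_i$, with coefficient $k_i(1-e^{-2\lambda'\tau_i})e^{2\lambda's}$. Both (2) and (12) hold with $\lambda'$ in place of $\lambda$, so the rate is at least $\lambda'$. If all latencies are equal, take that latency as the time unit. The first algorithm is then single-job.

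**Lower bound.** Regard $\mathbb C$ as the real plane. Let $H_0=\ell^2(\mathbb C)$, let $V_t$ consist of the first $t$ coordinates, and put $x^\star=(e^{-\lambda t})_{t\ge1}$. Define $\theta\in(0,\pi/4)$ by $\tan\theta=\tanh(b/2)$, and set

$$\gamma_i=c_i-R_ie^{-2\mathrm i\theta},\qquad\gamma_0=-\mu-\sum_{i\ge1}L_i\gamma_i=-R_0\tanh b\,(\sinh b+\mathrm i).$$

We construct functions with $\nabla f_i(x^\star)=L_i\gamma_ix^\star$ and $\gamma_0x^\star\in\partial h(x^\star)$. This makes $x^\star$ the minimizer.

For machine $i$, split the coordinates into residue classes modulo $\tau_i$. On each class, $x^\star$ has the form $(\rho r_i^k)_{k\ge1}$ with $\rho>0$. It suffices to build one function per class whose answers extend an initial segment of that class by at most one coordinate. Summing over classes gives answers that map $V_t$ into $V_{t+\tau_i}$. Device functions are built $1$-smooth and then multiplied by $L_i$.

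Fix a device, drop its index, and put $p=1-\gamma$. Since $|\gamma-c|=R$, identity (11) gives

$$r|p-d\gamma|=|p+d\gamma|. \tag{13}$$

For real $\xi$, we have $|\gamma-\xi|^2=(c-R-\xi)^2\cos^2\theta+(c+R-\xi)^2\sin^2\theta$. Taking $\xi=1$ and $\xi=0$ yields

$$|p|^2-d^2|\gamma|^2=d^2(1-\chi^2)\Big(\frac{\cos^2\theta}{(d-\chi)^2}-\frac{\sin^2\theta}{(1-d\chi)^2}\Big). \tag{14}$$

This is nonnegative for $d\le\coth\frac{a+b}2$, and zero in the case of equality.

*Case 1: $d=\coth\frac{a+b}2$.* Then (13) and (14) give $\langle p,\gamma\rangle=-\tanh a\,|p||\gamma|$. Let the unit vector $n$ bisect the angle between $p$ and $\gamma$, so that $\langle p,n\rangle\langle\gamma,n\rangle=\frac12(|p||\gamma|+\langle p,\gamma\rangle)$.

For $k\ge0$, let $W_k$ consist of the first $k$ coordinates of the class and the line $n^\perp$ in the next one. For the sequences $(\rho r^lp)_l$ and $(\rho r^l\gamma)_l$, the inner product in Lemma 9 equals

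$$\tfrac12\rho^2r^{2k+2}\big(|p||\gamma|+\coth a\,\langle p,\gamma\rangle\big)=0 .$$

That lemma supplies the function. The server is treated in the same way, with the indicator and the pair $(1,\gamma_0)$, because $\langle1,\gamma_0\rangle=-\tanh b\,|\gamma_0|$.

*Case 2: gradient devices with $d=1/(1-r^2)$.* Put $u=(p-d\gamma)/(2d)$ and $v=(p+d\gamma)/(2d)$. Then $v-u=\gamma$ and $p=d(u+v)$. Moreover $|v|=r|u|$ by (13), and $\langle u,v\rangle\ge0$ by (14). Since $d-1=r^2d$,

$$\langle v,p-u\rangle=(d-1)\langle u,v\rangle+d|v|^2=r^2\langle u,p\rangle .$$

So Lemma 10 applies to $(u_k,v_k,p_k)=\rho r^k(u,v,p)$.

Lemma 8 now gives $e(T)\ge e^{-\lambda T}$. ∎

### A.4. Proof of Theorem 5 for deterministic algorithms

The claim about $\mathcal T_{\rm par}$ follows from Theorem 4 and (5), because $(\tau+\sigma)/2\le\varphi\le\tau+\sigma$.

**Serial upper bound.** For the nonempty levels, put

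$$\omega_j=\zeta_j^{2/3},\quad W=\sum_j\omega_j,\quad s_j=2^j/\omega_j,\quad s=\min_js_j,\quad m_j=\lceil s_j/s\rceil .$$

Consider a virtual system in which level $j$ has latency $m_j$ and the server has latency $1$. Since $\Lambda_js_j^2=\omega_j$, we have $\sum_j\Lambda_jm_j^2\le4W/s^2$. For small $\mu$, the single-job algorithm of Theorem 4 thus has rate $\Omega(s\sqrt{\mu/W})$ per virtual step.

Simulate each virtual step serially. Run its device jobs to completion, then its server job, and store each answer until its virtual return time. Some level has $m_j=1$, so a step costs at most the sum of $2^{j+2}$ over the levels launched. The long-run average cost is at most $\sum_j2^{j+2}/m_j\le4sW$. Hence $\mathcal T_{\rm ser}=O(W^{3/2}/\sqrt\mu)$, and $W^{3/2}=\|\zeta\|_{2/3}$.

**Serial lower bound.** We use the following partition of unity. Its bound does not depend on how the set $S$ is arranged, which lets it handle every schedule.

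**Lemma 11** *Let $\omega_0,\dots,\omega_K>0$ satisfy $\omega_j\le2\omega_{j-1}$, and put $W_j=\omega_0+\dots+\omega_j$. Let $S\subset\mathbb R$ be finite and nonempty, and let $N_j=\{t:\operatorname{dist}(t,S)<2^j\}$. There are Lipschitz functions $X_j$, vanishing outside $N_j$, such that $\sum_jX_j=1$ on $S$ and*

$$\sum_{j=0}^K\frac{4^j}{\omega_j^3}\int|X_j'|^2\le C_1\frac{|N_K|}{W_K^3},$$

*where $C_1$ is an absolute constant.*

**Proof:** Let $\delta=e^{-8}/2000$, and define

$$m_j=\frac{\delta2^jW_j}{\omega_j},\qquad\phi_j(t)=\min\Big\{1,\frac{\operatorname{dist}(t,N_j^c)}{m_j}\Big\},\qquad\theta_j=\log\frac{W_j}{W_{j-1}}\quad(j\ge1).$$

Since $W_j\le3W_{j-1}$, we have $\theta_j\le\log3$ and $\theta_j\le\omega_j/W_{j-1}\le3\omega_j/W_j$. Set

$$r_K=1,\qquad r_{j-1}=r_je^{-2\theta_j\phi_j},\qquad X_j=r_j-r_{j-1}\ \ (j\ge1),\qquad X_0=r_0\phi_0 .$$

Each $X_j$ vanishes outside $N_j$. Because $m_0<1$, we have $\phi_0=1$ on $S$, so the $X_j$ sum to $1$ there.

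*Step 1: $r_j$ varies slowly.* The sequence $\omega_l/2^l$ is nonincreasing, and $\theta_l/W_l\le1/W_{l-1}-1/W_l$. Hence the Lipschitz constant of $\log r_j$ is at most

$$\sum_{l>j}\frac{2\theta_l}{m_l}\le\frac{2\omega_j}{\delta2^j}\sum_{l>j}\frac{\theta_l}{W_l}\le\frac2{m_j}. \tag{15}$$

*Step 2: its mass decays.* Let $M_j=\int_{N_j}r_j^2$. We claim that $M_{j-1}\le e^{-4\theta_j}M_j$. From $e^{-4\theta\phi}\le e^{-4\theta}+4\theta\mathbf 1_{\{\phi<1\}}$, we get

$$M_{j-1}-e^{-4\theta_j}M_j\le4\theta_j\int_{N_{j-1}\cap\{\phi_j<1\}}r_j^2-\frac1{81}\int_{N_j\setminus N_{j-1}}r_j^2. \tag{16}$$

Points of $N_{j-1}$ are at distance at least $2^{j-1}$ from $N_j^c$. So the first integral vanishes if $m_j\le2^{j-1}$.

Otherwise, let $\Sigma$ be the sum of $r_j(z)^2$ over both endpoints $z$ of every component of $N_j$. By (15), $r_j^2$ is within a factor $e^4$ of $r_j(z)^2$ at distance at most $m_j$ from $z$. The first term of (16) is therefore at most $4\theta_jm_je^4\Sigma\le12\delta e^42^j\Sigma$.

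Each endpoint also borders its own interval of length $2^{j-1}$ in $N_j\setminus N_{j-1}$. The subtracted term is thus at least $e^{-4}2^j\Sigma/162$. The choice of $\delta$ proves the claim. Iterating it gives

$$M_j\le(W_j/W_K)^4|N_K|. \tag{17}$$

*Step 3: the energy.* By (15), $|X_j'|\le6\theta_jr_j/m_j$ for $j\ge1$, and $|X_0'|\le3r_0/m_0$. In both cases $|X_j'|\le18\omega_j^2r_j/(\delta2^jW_j^2)$. With (17),

$$\frac{4^j}{\omega_j^3}\int|X_j'|^2\le\Big(\frac{18}\delta\Big)^2\frac{\omega_jM_j}{W_j^4}\le\Big(\frac{18}\delta\Big)^2\frac{\omega_j|N_K|}{W_K^4}.$$

Summing over $j$ proves the lemma. ∎

*Parameters.* Let $K$ be the highest nonempty level. For $0\le j\le K$, now put

$$\tilde\Lambda_j=\sum_{l\ge j}2^{j-l}\Lambda_l,\qquad\omega_j=(4^j\tilde\Lambda_j)^{1/3},\qquad W=\sum_j\omega_j .$$

Then $\omega_j\le2\omega_{j-1}$ and $W^{3/2}\ge\|\zeta\|_{2/3}$. Set

$$P=\max_{i\ge1}(\tau_i+\sigma),\qquad\ell=\Big(\frac{W^3}{8C_1\mu}\Big)^{1/2},\qquad R=\frac{2C_1\ell}{W^3},$$

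so that $R\mu\ell=1/4$. Take $\mu$ small enough that $\ell\ge8P$.

*The instance.* Work in $H_0=L^2(0,\infty)$. Map time to position by

$$\pi(t)=t+2P+4P\Big\lfloor\frac t{\ell-4P}\Big\rfloor ,$$

and let $V_t=L^2(0,\pi(t))$. The map $\pi$ is increasing and never shrinks distances. It satisfies $\pi(t)\le2t+2P$ and avoids every interval $(k\ell-2P,k\ell+2P)$.

Each machine has a set of *cuts* in $(0,\infty)$:

- every device has cuts at the points $k\ell$;
- the server has cuts at the points $k\ell\pm P$;
- a job launched on machine $i$ at time $t<T$ adds a cut at $\pi(t+\tau_i/2)$ for that machine.

Let $E_i$ average a function over each interval into which the cuts of machine $i$ divide $(0,\infty)$. With $\mathbf e=P^{-1}\mathbf 1_{(0,P)}$, define

$$f_i(x)=\frac{L_i}2\|x-E_ix\|^2,\qquad h(x)=\begin{cases}-\langle\mathbf e,x\rangle&\text{if }x=E_0x,\\+\infty&\text{otherwise.}\end{cases}$$

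As in Woodworth & Srebro (2016), a component links coordinates only while it is not being queried.

The answers at $(z,\eta)$ are $L_i(z-E_iz)/(1+\eta L_i)$ for a device and $(z-E_0z)/\eta-\mathbf e$ for the server. For $z\in V_t$, they are supported to the left of the job's own cut and do not depend on later jobs. So Lemma 8 applies, with $B=\|\mathbf e\|/\mu$.

The serial restriction enters through one fact. The midpoints of two non-overlapping jobs differ by at least half the sum of their lengths. Therefore

$$\text{every cut of device }i\text{ is at distance at least }(\tau_i+\sigma)/2\text{ from every server cut.} \tag{18}$$

*The minimizer.* Write $x=x^\star$. It is the fixed point of the contraction $x\mapsto E_0(\mathbf e+\sum_iL_iE_ix)/(\mu+L)$. This map preserves the closed cone of nonnegative nonincreasing functions, so $x$ lies in that cone. For every $y=E_0y$,

$$\mu\langle x,y\rangle+\sum_iL_i\langle x-E_ix,y\rangle=\langle\mathbf e,y\rangle. \tag{19}$$

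For $k\ge0$, let $\xi_k$ be the constant value of $x$ within distance $P$ of $k\ell$, and let $I_k=1-\mu\int_0^{k\ell}x$. Taking $y=\mathbf 1_{(0,k\ell+P)}$ in (19) gives

$$I_k=\mu P\xi_k+\sum_iL_i\int_{k\ell}^{k\ell+P}(x-E_ix)\in[0,(\mu+L)P\xi_k], \tag{20}$$

because $0\le E_ix\le\xi_k$ on that interval. Taking $y=\min(x,\xi_k)$ gives

$$\sum_iL_i\int_{k\ell}^\infty(x-E_ix)^2\le\xi_kI_k. \tag{21}$$

*The minimizer decays slowly.* We bound its drop across a window by a flow, as in Thomson's principle for electrical networks. Apply Lemma 11 to the set $S$ of server cuts in $(k\ell,(k+1)\ell)$. Since $2^K\le P$, the set $N_K$ lies in this window. For a device $i$ of level $l$, put

$$Y_i=\sum_{j\le l}\frac{2^{j-l}L_i}{\tilde\Lambda_j}X_j .$$

Then $\sum_iY_i=\sum_jX_j=1$ on $S$. By (18), $Y_i$ vanishes at every cut of device $i$, so $\int Y_i'\,E_ix=0$. By Cauchy–Schwarz and $\sum_{j\le l}2^{j-l}\le2$,

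$$\sum_i\frac{\|Y_i'\|^2}{L_i}\le2\sum_j\frac{\|X_j'\|^2}{\tilde\Lambda_j}\le R .$$

On the window, $x$ is a step function that jumps only on $S$. Integration by parts, Cauchy–Schwarz and (21) give

$$\xi_k-\xi_{k+1}=\sum_i\int Y_i'\,x=\sum_i\int Y_i'\,(x-E_ix)\le\sqrt{R\,\xi_kI_k}.$$

Also $I_k-I_{k+1}\le\mu\ell\xi_k$. For $\Psi_k=\xi_k+RI_k$, it follows that

$$\Psi_k-\Psi_{k+1}\le\tfrac12\Psi_k+\tfrac14\xi_k\le\tfrac34\Psi_k .$$

Thus $\Psi_k\ge4^{-k}\Psi_0\ge4^{-k}R$. By (20), $\xi_k\ge c4^{-k}$, with $c>0$ independent of $T$ and of the algorithm.

For $k=\lceil\pi(T)/\ell\rceil$, we have $\operatorname{dist}(x,V_T)\ge\sqrt P\,\xi_k$. By Lemma 8, the rate is at most $2\log4/\ell$. Hence $\mathcal T_{\rm ser}=\Omega(\ell)=\Omega(\|\zeta\|_{2/3}/\sqrt\mu)$. ∎

### A.5. Proof of Theorem 5 for randomized algorithms

**Lower bound.** We use an alternating chain in the style of Arjevani & Shamir (2015). For $\Lambda>0$, define on $\ell^2$

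$$f(x)=\frac\Lambda4\sum_{k\ge1}(x_{2k}-x_{2k+1})^2,\qquad h(x)=\begin{cases}-x_1&\text{if }x_{2k-1}=x_{2k}\text{ for all }k,\\+\infty&\text{otherwise.}\end{cases} \tag{22}$$

The minimizer of $\frac\mu2\|x\|^2+f+h$ has $x_{2k-1}=x_{2k}\propto e^{-\nu k}$, where $\Lambda\sinh^2(\nu/2)=\mu$. In particular, $\nu\le2\sqrt{\mu/\Lambda}$. Device answers preserve the span of the first $2k+1$ coordinates. Server answers preserve the span of the first $2k$, for $k\ge1$.

Take the direct sum of one chain per nonempty level, with $\Lambda=\Lambda_j$, and rescale so that $\|x^\star\|=1$. Divide the $j$-th function $f$ among the devices of level $j$ in proportion to $L_i$.

Let $n_j$ be the number of phases in which a job of level $j$ returns by time $T$. A span algorithm reaches at most $2n_j+2$ coordinates of chain $j$.

A phase whose highest returned level is $J$ takes at least $2^{J+1}\ge\sum_{j\le J}2^j$ time, counting the next server job. So $\sum_j2^jn_j\le T+\sigma$. Some level therefore has $n_j/\sqrt{\Lambda_j}\le(T+\sigma)/\|\zeta\|_1$. In every run, the error is at least $c\exp(-2\sqrt\mu\,T/\|\zeta\|_1)$, with $c>0$ independent of $T$.

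**Upper bound.** We use gradient extrapolation (Lan & Zhou, 2018; Chambolle et al., 2018) with square-root sampling (Allen-Zhu et al., 2016). The argument is standard, and we include it for completeness.

Let $F_j$ be the sum of the losses of level $j$. Assume $\mu\le\Lambda_j/2$ for all nonempty levels, and put

$$q_j=\sqrt{\frac\mu{2\Lambda_j}}\le\frac12,\qquad\epsilon=\Big(\sum_j\frac1{q_j}\Big)^{-1},\qquad\pi_j=\frac\epsilon{q_j},\qquad\theta=1-\epsilon,\qquad\eta=\frac\epsilon{2\theta\mu}.$$

Start from $x^0=z_j=\delta^0=0$. Let $G^t=\sum_j\nabla F_j(z_j)$ after iteration $t$. In iteration $t$, one server job computes

$$x^t=\arg\min_x\Big\{\langle G^{t-1}+\theta\delta^{t-1},x\rangle+h(x)+\frac\mu2\|x\|^2+\frac{\|x-x^{t-1}\|^2}{2\eta}\Big\}.$$

Then draw level $j$ with probability $\pi_j$. Replace $z_j$ by $\hat z_j=z_j+q_j(x^t-z_j)$, query its gradient, and set $\delta^t=(G^t-G^{t-1})/\pi_j$.

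Write $e^t=x^t-x^\star$ and $G^\star=\sum_j\nabla F_j(x^\star)$. Let $\mathcal D_j(z)=F_j(z)-F_j(x^\star)-\langle\nabla F_j(x^\star),z-x^\star\rangle$, and let $\mathcal D^t=\sum_j\mathcal D_j(z_j)$ after iteration $t$. Since $x^t=\hat z_j+\frac{1-q_j}{q_j}(\hat z_j-z_j)$, inequality (9) gives

$$\langle\nabla F_j(\hat z_j)-\nabla F_j(x^\star),e^t\rangle\ge\mathcal D_j(z_j)+\frac{\mathcal D_j(\hat z_j)-\mathcal D_j(z_j)}{q_j}+\frac{1-q_j}{2q_j\Lambda_j}\|\nabla F_j(\hat z_j)-\nabla F_j(z_j)\|^2 .$$

The last coefficient is at least $\eta/(2\pi_j)$, because $(1-q_j)\theta\ge1/4$. Summing over $j$, with $\mathsf E$ the expectation over the current draw,

$$\langle G^{t-1}+\mathsf E\delta^t-G^\star,e^t\rangle\ge\frac{\mathsf E\mathcal D^t-\theta\mathcal D^{t-1}}\epsilon+\frac\eta2\mathsf E\|\delta^t\|^2 .$$

Monotonicity of $\partial h$ gives

$$\langle G^{t-1}+\theta\delta^{t-1}-G^\star,e^t\rangle\le\frac\mu\epsilon\big(\theta\|e^{t-1}\|^2-\|e^t\|^2\big)-\frac{\|e^t-e^{t-1}\|^2}{2\eta}.$$

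Subtract these inequalities and apply Young's inequality to $\theta\langle\delta^{t-1},e^t-e^{t-1}\rangle$. We obtain $\mathsf E\Psi_t\le\theta\Psi_{t-1}$, where

$$\Psi_t=\frac{\mathcal D^t+\mu\|e^t\|^2}\epsilon-\langle\delta^t,e^t\rangle+\frac\eta2\|\delta^t\|^2\ge\mu\|e^t\|^2 .$$

An iteration takes expected time at most $\bar t=\sum_j\pi_j2^{j+2}=4\epsilon\sqrt{2/\mu}\,\|\zeta\|_1$. At time $T$ after initialization, output $x^n$ with $n=\lfloor T/(4\bar t)\rfloor$ if it is available, and $0$ otherwise. By two applications of Markov's inequality, with probability at least $1/2$ it is available and has error $O(\theta^{n/2})$. The rate is at least $\epsilon/(8\bar t)=\Omega(\sqrt\mu/\|\zeta\|_1)$. ∎

### A.6. Proof of Corollary 6

A vector with $n$ nonzero entries satisfies $\|\zeta\|_{2/3}\le n\|\zeta\|_2$ and $\|\zeta\|_1\le\sqrt n\|\zeta\|_2$, with equality when these entries are equal. We always have $n\le N$. One device per level, with $\Lambda_j=4^{-j}$, proves the last claim.

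Now let $L_i=L/N$, and let $K$ be the highest level. Then $\zeta_j\le2^j\sqrt L$ and $\zeta_K\ge2^K\sqrt{L/N}$. The levels with $2^j\le2^K/\sqrt N$ therefore have $\ell_1$ and $\ell_{2/3}$ size $O(\zeta_K)$. Only $O(\log N)$ levels remain, which gives the upper bounds.

For the lower bounds, take $\sigma=1$. Give $\lfloor4^{-j}N\rfloor$ devices the latency $2^{j+1}-1$ for $1\le j\le\log_4N$, and give the rest latency $1$. Then $\zeta$ has $\Theta(\log N)$ entries, all of order $\sqrt L$. ∎

## B. Special case of equal device latencies

We prove Theorem 7.

**Proof of (a).** With $\kappa=1+L/\mu$, equation (4) gives $e^{-\lambda(\tau+\sigma)}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. A serial method attains this rate by Peaceman–Rachford splitting, as in FedSplit (Pathak & Wainwright, 2020).

Equip $H^N$ with the squared norm $\sum_i(L_i/L)\|x_i\|^2$. The function $\sum_i[f_i(x_i)+\frac{\mu L_i}{2L}\|x_i\|^2]$ is $\mu$-strongly convex and $(\mu+L)$-smooth, and its proximal map costs one job per device. The function $h(x_1)$ restricted to $x_1=\dots=x_N$ has a proximal map that costs one server job.

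With step $(\mu(\mu+L))^{-1/2}$, the reflection $2\operatorname{prox}-I$ of the first function is a contraction with factor $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ (Giselsson & Boyd, 2017). The reflection of the second is nonexpansive. The gradients at $0$ locate the fixed point of their composition up to a bounded error, and each iteration takes time $\tau+\sigma$. ∎

**Proof of (b), upper bound.** Divide $F$ by $L$, so that $L=1$, and put $\epsilon=\sqrt\mu$. Query all devices together, so that they act as one device. Fix $0<s<\sqrt3$ and let $\rho=(1+\epsilon s)/(1-\epsilon s)$.

In cycle $n\ge0$ of Algorithm 1, run three jobs one after another:

| Job | $\alpha$ | $D$ |
|---|---|---|
| First gradient | $\epsilon s\rho^n$ | $1/(\epsilon s)$ |
| Second gradient | $\epsilon s\rho^n$ | $1/(\epsilon s)+1$ |
| Server | $(\rho-1)\rho^n$ | $1/\epsilon$ |

Condition (2) holds with equality. A returned job contributes $-\alpha\langle g_i,p_i\rangle$ to $Q$. Apart from $M\|y\|^2$ and a fixed form that it can absorb, $Q$ just before the three launches equals

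$$\rho^n\big[\langle\mu x+g,x\rangle-(1+\epsilon u)\langle g,x-g\rangle\big],\qquad u=-s,\ 0,\ s .$$

Subtract the launch term, divide by $\rho^n$, and put $\xi=\epsilon x$. As $\epsilon\to0$, the three forms converge to

$$\big(1-\tfrac{s^2}4\big)\|\xi\|^2\pm\tfrac s2\langle\xi,g\rangle+\tfrac34\|g\|^2\qquad\text{and}\qquad\big(1-\tfrac s2\big)\big(\|\xi\|^2+\|g\|^2\big).$$

All three are positive definite because $s^2<3$. For small $\epsilon$, Proposition 3 gives error $O(\rho^{-n/2})=O(e^{-\epsilon sn})$. Letting $s\to\sqrt3$,

$$\limsup_{\mu\to0}\sqrt\mu\,\mathcal T_{\rm ser}\le(2\tau+\sigma)/\sqrt3 .$$

With (5), this is the first inequality of (7). For $\sigma\le3\tau$, the second is Cauchy–Schwarz. For $\sigma\ge3\tau$, the middle expression is at most $5/(2\sqrt3)<\sqrt{7/3}$.

**Proof of (b), lower bound.** Group the device jobs into *layers*. A layer starts at the first launch not yet assigned, say at time $t$, and contains all device jobs launched in $[t,t+\tau)$. A phase with $m$ layers, together with the next server job, takes at least $m\tau+\sigma$ time.

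Let $V_t$ be the span of the first $k$ coordinates of $\ell^2$, where $k$ layers have started by time $t-\tau$. Assign to layer $k$ a pair according to its position in its phase:

$$(a_k,w_k)=\big(1,\tfrac{\sqrt3}2\big)\text{ if first},\qquad\big(\tfrac12,\tfrac{\sqrt3}2\big)\text{ if second},\qquad\big(\tfrac13,\tfrac34\big)\text{ otherwise.}$$

After time $T$, continue forever with phases of one layer.

We choose scalars during the run, starting from $Y_0=Z_0=1$ and maintaining $Y_{k-1}=a_kZ_{k-1}$. When layer $k$ starts, set

$$p_k=(w_kZ_{k-1}/\epsilon)^{1/2},\qquad u_k=Y_{k-1}/p_k .$$

The number $a_{k+1}$ is known as soon as the next layer or a server job starts. At that moment, choose $v_k>0$ so that the quantities

$$x_k=p_k+v_k-u_k,\qquad Y_k=v_k(p_k-u_k),\qquad Z_k=Z_{k-1}-(u_k^2-u_kv_k+v_k^2)-\mu x_k^2$$

satisfy $Y_k=a_{k+1}Z_k$.

To see that this is possible, write $v_k=\beta(\epsilon Z_{k-1}/w_k)^{1/2}$. Uniformly for $\beta\in[0,2]$, we have $Y_k/Z_{k-1}=\beta+O(\epsilon)$ and $Z_k/Z_{k-1}=1+O(\epsilon)$. For small $\epsilon$, the intermediate value theorem gives a solution $\beta=a_{k+1}+O(\epsilon)$. It follows that

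$$\log\frac{Z_{k-1}}{Z_k}=\epsilon\Big[w_k+\frac{a_k^2-a_ka_{k+1}+a_{k+1}^2}{w_k}\Big]+O(\epsilon^2). \tag{23}$$

All the sequences therefore decay geometrically, and $\|x\|^2\le1/\mu$.

Since $v_k(p_k-u_k)=Y_k=u_{k+1}p_{k+1}$, Lemma 10 gives a function $f$ with $\nabla f(x)=g$, where $g_k=v_k-u_k$. Take $f_i=L_if$. Direct expansion gives

$$x_k(g_k+\mu x_k)=(Y_k-Z_k)-(Y_{k-1}-Z_{k-1}).$$

Hence $\sum_{l>k}x_l(g_l+\mu x_l)=0$ whenever $a_{k+1}=1$. Apply Lemma 9 to the pair $(x,-g-\mu x)$ and the coordinate subspaces for these $k$. It gives an indicator $h$ for which $x$ minimizes $F$.

Answers in layer $k$ use only $u_1,\dots,u_k$ and $v_1,\dots,v_{k-1}$. Server answers after layer $k$ use only $x_1,\dots,x_k$ and stay in the first $k$ coordinates. These numbers are all fixed in time, so Lemma 8 applies. If $n$ layers start before time $T$, then $e(T)\ge\sqrt\mu\,x_{n+1}\ge c\sqrt{Z_n}$, with $c>0$ independent of $T$.

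Let $C_m$ be the sum of the brackets in (23) over a phase with $m$ layers. Then

$$C_1=\frac7{2\sqrt3},\qquad C_2=2\sqrt3,\qquad C_m\le4.61+0.9(m-3)\le\frac{2(m+1)}{\sqrt3}\quad(m\ge3).$$

For $2/5\le\sigma/\tau\le1$, these values give $C_m\le2\sqrt3\,(m\tau+\sigma)/(2\tau+\sigma)$ for every $m$. The sum of $m\tau+\sigma$ over the phases is at most $T+\tau+\sigma$. By (23), the rate is at most $\sqrt3\,\epsilon/(2\tau+\sigma)+O(\epsilon^2)$, which matches the upper bound.

For $\sigma=\tau$, the limit in (7) is $3/2$, and both algorithms used are single-job. ∎

**Proof of (c).** Use the chain (22) with $\Lambda=L$, and put $t_k=t_0+(2k-1)\sigma$ for $k\ge1$. Let $V_t=\{0\}$ for $t<t_1$. Let $V_t$ consist of the first $2k$ coordinates at $t=t_k$, and of the first $2k+1$ for $t_k<t<t_{k+1}$.

The server job launched at $t_k$ adds no coordinate, and the one launched at $t_k+\sigma$ returns at $t_{k+1}$. A device job launched in $[t_k,t_{k+1})$ has its answer in the first $2k+1$ coordinates. Lemma 8 therefore bounds the rate by $\nu/(2\sigma)\le\sqrt{\mu/L}/\sigma$. ∎
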